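# A Short Proof of the Rank Criterion for Hierarchical Overlapping Coordination of Linearly Constrained Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical overlapping coordination (HOC) treats a large design problem by alternating between two decompositions, each of which holds its own linking variables fixed. For a differentiable convex objective under linear equality and inequality constraints, Park, Michelena, Kulkarni and Papalambros showed that a rank condition on the constraints and linking variables makes every accumulation point of the iterates optimal. Their argument combines an earlier theorem on accumulation points, the Lagrange multiplier theorem, and an identity among three cones. This article gives a direct proof that needs none of the three. The rank condition makes one matrix equation solvable, and a solution splits every feasible displacement into two, one admissible for each decomposition. Solvability of that equation is strictly weaker than the rank condition, as a small example shows.

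**Keywords:** decomposition methods, overlapping coordination, alternating minimization, convex programming

## 1. Introduction

A large engineering design model often separates into independent submodels once a few *linking variables* are frozen. The submodels can then be optimized separately, but some mechanism must still improve the frozen variables. Hierarchical overlapping coordination (HOC) does this by switching to a second decomposition, with different linking variables, and back again.

This article concerns design problems with a differentiable convex objective and linear equality and inequality constraints. Even for these problems HOC may stall at a nonoptimal point, so one wants a test that can be applied to the two decompositions in advance.

The method is due to Macko and Haimes [4], and Shima and Haimes [8] studied it further.¹ Park, Michelena, Kulkarni and Papalambros [5, Corollary 4.3] obtained the following test. Take a row basis of the constraint matrix, and append one unit row for each linking variable of each decomposition. If the resulting matrix has full row rank, then every accumulation point of the HOC iterates is optimal.

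Their proof, the only earlier one known to the present author, has three stages.

1. A theorem quoted from [4] shows that an accumulation point solves both restricted problems.
2. The multiplier theorem for linear constraints, which rests on Farkas' lemma, expresses optimality for the two restricted problems and the original problem as membership in three cones. These cones depend on the active constraints.
3. A comparison of coefficients in a basis shows that the third cone is the intersection of the other two.

The proof given here dispenses with all three stages. It uses the surjectivity of a matrix of full row rank, continuity of the objective, and the gradient inequality for convex functions. It never distinguishes equalities from inequalities, or active constraints from inactive ones. The whole argument consists of Section 2.2 and the proofs of Theorems 3.1 and 3.2.

Two of its ideas are borrowed. Passing to the limit in a comparison of objective values is the usual way to analyze two-block Gauss–Seidel methods on a product of sets; see Grippo and Sciandrone [2] and Tseng [9]. Writing a feasible displacement as a sum of feasible subspace corrections is standard for Schwarz methods; see Lions [3], Badea, Tai and Wang [1], and J. Park [6, Assumption 4.1]. What is added here is the observation that the rank condition supplies such a splitting through one fixed linear map. The splitting can therefore be made at the iterates and carried to the limit. No result of these works is used.

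## 2. HOC under mixed linear constraints

Consider the problem

$$\operatorname{Min}_{\mathbf x}\ f(\mathbf x)\quad\text{subject to}\quad A^I\mathbf x\le \mathbf c^I,\quad A^E\mathbf x=\mathbf c^E, \tag{2.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and differentiable. Either group of constraints may be absent. Gradients are written as row vectors. Put

$$A:=\begin{pmatrix}A^I\\ A^E\end{pmatrix}.$$

The feasible set $X$ is closed and convex, and whether $\mathbf x$ belongs to $X$ depends only on $A\mathbf x$.

As in [5], the two decompositions are called $\alpha$ and $\beta$. The matrices $H_\alpha$ and $H_\beta$ consist of rows of the $n\times n$ identity matrix, chosen so that $H_\alpha\mathbf x$ lists the $\alpha$-linking variables and $H_\beta\mathbf x$ lists the $\beta$-linking variables. Freezing these variables at their values in $\mathbf x$ leaves the sets

$$X_\alpha(\mathbf x):=\{\mathbf w\in X\mid H_\alpha\mathbf w=H_\alpha\mathbf x\},\qquad X_\beta(\mathbf x):=\{\mathbf w\in X\mid H_\beta\mathbf w=H_\beta\mathbf x\}.$$

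### 2.1. The HOC algorithm

**Step 1.** Choose a starting point $\mathbf x^0$ and set $k=0$.

**Step 2.** Let $\mathbf x^{k+1}$ be any minimizer of $f$ on $X_\alpha(\mathbf x^k)$.

**Step 3.** Let $\mathbf x^{k+2}$ be any minimizer of $f$ on $X_\beta(\mathbf x^{k+1})$.

**Step 4.** Increase $k$ by two and return to Step 2.

As in [5], the minimizers are taken to exist, so that the sequence is defined.² They need not be unique, and the sequence need not be bounded. An *accumulation point of HOC* is the limit of a convergent subsequence of $\{\mathbf x^k\}$. This includes the accumulation points of the $\alpha$-iterates and those of the $\beta$-iterates.

### 2.2. A property of the iterates

Let $\mathbf x^*$ be an accumulation point of HOC. It lies in $X$, because $X$ is closed. For $k\ge1$, the point $\mathbf x^k$ competes in the minimization that produces $\mathbf x^{k+1}$. The values $f(\mathbf x^k)$, $k\geq 1$, are therefore nonincreasing, and by continuity none is below $f(\mathbf x^*)$.

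Now $\mathbf x^k$ minimizes $f$ on one of the sets $X_\alpha(\mathbf x^k)$, $X_\beta(\mathbf x^k)$, and $\mathbf x^{k+1}$ minimizes $f$ on the other. Hence

$$f(\mathbf w)\ge f(\mathbf x^*)\quad\text{for all }\mathbf w\in X_\alpha(\mathbf x^k)\cup X_\beta(\mathbf x^k)\text{ and all }k\ge1. \tag{2.2}$$

## 3. Conditions for optimality of accumulation points

The hypothesis of Theorem 3.1 says that the $\alpha$-linking variables can be moved at will without changing the constraint values or the $\beta$-linking variables.

**Theorem 3.1.** *Suppose that an $n\times n$ matrix $Q$ satisfies*

$$AQ=0,\qquad H_\alpha Q=H_\alpha,\qquad H_\beta Q=0. \tag{3.1}$$

*Then every accumulation point $\mathbf x^*$ of HOC solves Problem* 2.1.

**Proof:** Let $\mathbf z\in X$ and $k\geq1$. Then

$$\mathbf z-Q(\mathbf z-\mathbf x^k)\in X_\alpha(\mathbf x^k),\qquad \mathbf x^k+Q(\mathbf z-\mathbf x^k)\in X_\beta(\mathbf x^k).$$

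Indeed, both points are feasible because $AQ=0$, and the other two equations in (3.1) give their linking variables. Apply (2.2) to these points and let $\mathbf x^k\to\mathbf x^*$ along a subsequence:

$$f\big(\mathbf z-Q(\mathbf z-\mathbf x^*)\big)\ge f(\mathbf x^*),\qquad f\big(\mathbf x^*+Q(\mathbf z-\mathbf x^*)\big)\ge f(\mathbf x^*).$$

Now let $\mathbf x^*+\mathbf d$ be any point of $X$. For $0<t\le1$ we may take $\mathbf z=\mathbf x^*+t\mathbf d$, which gives

$$f\big(\mathbf x^*+t(\mathbf d-Q\mathbf d)\big)\ge f(\mathbf x^*),\qquad f(\mathbf x^*+tQ\mathbf d)\ge f(\mathbf x^*).$$

So the derivatives of $f$ at $\mathbf x^*$ along $\mathbf d-Q\mathbf d$ and along $Q\mathbf d$ are nonnegative. By convexity,

$$f(\mathbf x^*+\mathbf d)-f(\mathbf x^*)\ \ge\ \nabla f(\mathbf x^*)\mathbf d\ =\ \nabla f(\mathbf x^*)(\mathbf d-Q\mathbf d)+\nabla f(\mathbf x^*)Q\mathbf d\ \ge\ 0.\qquad\square$$

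The rank condition of [5] provides such a matrix at once.

**Theorem 3.2.** *Let $\hat A$ consist of rows of $A$ that form a basis of its row space. If*

$$\hat K_{\alpha\beta}:=\begin{pmatrix}\hat A\\ H_\alpha\\ H_\beta\end{pmatrix}$$

*has full row rank, then* (3.1) *has a solution.*

**Proof:** A matrix of full row rank is surjective, so the equation

$$\begin{pmatrix}\hat A\\ H_\alpha\\ H_\beta\end{pmatrix}Q=\begin{pmatrix}0\\ H_\alpha\\ 0\end{pmatrix}$$

can be solved column by column. The rows of $\hat A$ span those of $A$, so $AQ=0$. □

Together, the two theorems prove the main result of [5]. It is Corollary 4.3 there, and its case of equality constraints is Corollary 3.3 there.

**Corollary 3.3** (Park, Michelena, Kulkarni and Papalambros). *If $\hat K_{\alpha\beta}$ has full row rank, then every accumulation point of HOC solves Problem* 2.1.

*Remark 3.4.* The argument does not use the fact that $X$ is a polyhedron. It applies unchanged to $X=\{\mathbf x\mid A\mathbf x\in D\}$ for any closed convex set $D$. Convexity of $f$ enters only in the last display of the proof of Theorem 3.1. If $f$ is merely differentiable, (3.1) still makes every accumulation point stationary: $\nabla f(\mathbf x^*)(\mathbf z-\mathbf x^*)\ge0$ for all $\mathbf z\in X$.

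## 4. Conditions in terms of cones and row spaces

The proof of the rank criterion is complete, and nothing in this section is needed for it. For completeness, we recover the two intermediate theorems through which [5] reaches the criterion.

Fix a set $J$ of inequality constraints. Call a row vector $\boldsymbol\lambda$, indexed by the rows of $A$, *admissible* if its entries are nonnegative on $J$ and zero on the other inequality rows. With RS denoting the row space, the cones of [5] are

$$\mathrm C(A):=\{\boldsymbol\lambda A\mid\boldsymbol\lambda\text{ admissible}\},$$

$$\mathrm C(K_\alpha):=\mathrm C(A)+\mathrm{RS}(H_\alpha),\qquad \mathrm C(K_\beta):=\mathrm C(A)+\mathrm{RS}(H_\beta).$$

When there are no inequalities, all three are row spaces. In view of Theorem 3.2, the next statement contains [5, Theorems 3.2 and 4.2].

**Theorem 4.1.** *If* (3.1) *has a solution, then $\mathrm C(A)=\mathrm C(K_\alpha)\cap\mathrm C(K_\beta)$ for every $J$.*

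**Proof:** Both cones on the right contain $\mathrm C(A)$. Conversely, let $\mathbf v=\boldsymbol\lambda A+\mathbf sH_\alpha=\boldsymbol\mu A+\mathbf uH_\beta$ with $\boldsymbol\lambda$ and $\boldsymbol\mu$ admissible. Multiplying on the right by $Q$ gives $\mathbf sH_\alpha=0$. Hence $\mathbf v=\boldsymbol\lambda A\in \mathrm C(A)$. □

The other intermediate result is [5, Theorems 3.1 and 4.1]. Its proof below follows [5], except that (2.2) replaces the theorem quoted there from [4]. It is the only place where we use Farkas' lemma [7, Corollary 22.3.1]: if $\mathbf g,\mathbf b_1,\dots,\mathbf b_p$ are row vectors and $\mathbf g\mathbf d\le0$ whenever all $\mathbf b_i\mathbf d\le0$, then $\mathbf g$ is a nonnegative combination of the $\mathbf b_i$.

**Theorem 4.2.** *Let $\mathbf x^*$ be an accumulation point of HOC, and let $J$ be the set of inequalities active at $\mathbf x^*$. If $\mathrm C(A)=\mathrm C(K_\alpha)\cap\mathrm C(K_\beta)$, then $\mathbf x^*$ solves Problem* 2.1.

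**Proof:** Suppose that $H_\alpha\mathbf d=0$, $A^E\mathbf d=0$, and $(A^I\mathbf d)_i\le0$ for $i\in J$. Take any $t>0$ small enough that the inequalities outside $J$ are strict at $\mathbf x^*+t\mathbf d$. Along a subsequence with $\mathbf x^k\to\mathbf x^*$, these inequalities eventually hold at $\mathbf x^k+t\mathbf d$. The remaining constraints hold there by the choice of $\mathbf d$. Thus $\mathbf x^k+t\mathbf d\in X_\alpha(\mathbf x^k)$, and (2.2) gives $f(\mathbf x^*+t\mathbf d)\ge f(\mathbf x^*)$ in the limit. Letting $t\to0$ gives $\nabla f(\mathbf x^*)\mathbf d\ge0$.

Farkas' lemma, with each equation written as two inequalities, now shows that $-\nabla f(\mathbf x^*)\in\mathrm C(K_\alpha)$. In the same way, $-\nabla f(\mathbf x^*)\in\mathrm C(K_\beta)$. By hypothesis, $-\nabla f(\mathbf x^*)=\boldsymbol\lambda A$ for an admissible $\boldsymbol\lambda$. For every $\mathbf z\in X$, convexity then gives

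$$f(\mathbf z)-f(\mathbf x^*)\ge\boldsymbol\lambda(A\mathbf x^*-A\mathbf z)\ge0.\qquad\square$$

## 5. Illustrative example

Example 2 of [8], as reproduced in [5], has ten variables and the constraints $A\mathbf x=\mathbf c$, where

$$A=\begin{pmatrix}
1&3&2&0&0&0&0&0&0&0\\
0&1&2&1&0&0&0&0&0&0\\
0&0&0&1&1&1&2&0&0&0\\
0&0&0&0&1&3&1&0&0&0\\
0&0&0&0&0&1&0&1&1&1\\
0&0&0&0&0&0&0&0&1&1
\end{pmatrix}.$$

The $\alpha$-linking variable is $x_6$ and the $\beta$-linking variable is $x_4$. In [5], a convergence condition for this example is verified with *Maple*. Condition (3.1) can be verified by hand. The vector

$$\mathbf q=(0,0,0,0,-5,1,2,-1,0,0)^t$$

satisfies $A\mathbf q=0$, $q_6=1$ and $q_4=0$. So $Q\mathbf x:=x_6\,\mathbf q$ solves (3.1). For any differentiable convex objective, every accumulation point of HOC is therefore optimal. This remains true if any of the equations are replaced by inequalities.

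Now add a bound $x_4\le c_7$. The row of $H_\beta$ becomes a row of $A$, so the rank condition fails. The same $Q$ still solves (3.1), because $q_4=0$. The hypothesis of Theorem 3.1 is thus strictly weaker than that of Corollary 3.3.

## 6. Conclusion

For differentiable convex problems with linear constraints, the rank criterion for HOC with two decompositions follows from one linear splitting, $\mathbf d=(\mathbf d-Q\mathbf d)+Q\mathbf d$. At an accumulation point, the $\alpha$-steps exclude descent along the first part of a feasible displacement, and the $\beta$-steps exclude descent along the second. As in [5], the conclusion concerns accumulation points. Neither their existence nor convergence of the whole sequence is asserted.

## Notes

1. The descriptions of [4] and [8] in this article follow the account in [5].
2. In applications, separability of $f$ and the block structure of $A$ break Steps 2 and 3 into independent subproblems. This affects how the minimizers are computed, and plays no part in the proofs.
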